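\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Int}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{prpstn}[thrm]{Proposition}
\newtheorem{crllr}[thrm]{Corollary}
\newtheorem{dfntn}[thrm]{Definition}

\begin{document}

\title{The FIFO policy is optimal for a class of monotone\\ optimization problems on graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $m$ monotone constraints $x_v\le f_e(x_u)$ on $n$ variables, such that no cycle of constraints tightens a bound. Performed in the right order, $n-1$ updates give the greatest solution, while the FIFO (Bellman--Ford) order uses at most $mn$. We prove that every deterministic algorithm needs $\Omega(mn)$ evaluations of the functions $f_e$, at every graph density, even if it may evaluate them at arbitrary points. For randomized algorithms the same bound holds when $m\ge n^{1+\epsilon}$, and it always holds up to a logarithmic factor. When the solution consists of integers at most $\sqrt n$, we show that $\Omega(n^{1.03})$ evaluations are still needed on graphs of bounded degree. Thus the recent almost-linear algorithms for negative-weight shortest paths have no counterpart for general monotone constraints.
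\end{abstract}

\noindent\textbf{\textit{Index terms---}} Monotone constraints, Priority queue policies, Bellman--Ford algorithm, Query complexity

\section{Introduction}

We study the cost of solving problems of the form
\begin{equation}\label{prob}
\begin{aligned}
&\max_x \sum_{v\in V}x_v\\
\textrm{subject to }\ & x_v\le U_v, && v\in V,\\
& x_v\le f_e(x_u), && e=(u,v)\in E.
\end{aligned}
\end{equation}
Here $G=(V,E)$ is a directed graph with $n$ vertices and $m$ arcs, without loops or parallel arcs, and each $f_e:\Real\to\Real$ is continuous and nondecreasing.

Problem~\eqref{prob} belongs to the class $x\le g(x)$ of Consolini, Laurini and Locatelli~\cite{CLL}, with $g_v(x)$ equal to the smallest of the bounds on $x_v$. Its solution is the greatest feasible vector $x^+$. The method of~\cite{CLL} lowers one variable at a time, in an order set by a priority queue. In the experiments reported there, running times differ by orders of magnitude between queue policies, and the plain FIFO policy is the fastest on large instances. This raises the question of how much could be gained by a better policy, or by a different method altogether.

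We answer it in a setting where a perfect order always exists. For a walk $P=(e_1,\dots,e_r)$ set $f_P=f_{e_r}\circ\dots\circ f_{e_1}$. The \emph{cycle condition} is
\begin{equation}\label{cyc}
f_P(t)\ge t\qquad\text{for every closed walk $P$ and every $t\in\Real$.}
\end{equation}
This is the superiority condition of~\cite{CLL}, required only of cycles and not of single constraints.

Section~\ref{sec:char} gives the upper bounds that follow from~\eqref{cyc}. Section~\ref{sec:lower} presents the matching lower bound, and Section~\ref{sec:small} treats small data. Section~\ref{sec:disc} discusses consequences and limits. The longer proofs are in the appendix.

\subsection{Problems of form~\eqref{prob}}

\subsubsection{Speed planning and superior functions}
In minimum-time speed planning, $x_v$ is a squared speed and $f_e$ bounds the squared speed at an adjacent point of the path. For the vehicle model recalled in~\cite{CLL}, each constraint satisfies $f_e(t)\ge t$, and the problem is solved in linear time~\cite{CLMP}. On any graph, this inequality allows Dijkstra's algorithm to finish with $m$ evaluations~\cite{Knuth}. It can be destroyed by an increasing change of each variable, whereas~\eqref{cyc} is invariant under such changes.

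\subsubsection{Shortest paths with negative weights}
If $f_e(t)=t+c_e$, then~\eqref{prob} is a shortest path problem, \eqref{cyc} excludes negative cycles, and the FIFO policy is the Bellman--Ford algorithm. Its $O(mn)$ bound is far from optimal in this case. Near-linear time is possible for integer weights~\cite{BNW}, even deterministically~\cite{Li}. For real weights, the bound was first improved by Fineman~\cite{Fineman}, and almost-linear time has since been reached~\cite{HLLZ}.

The closest earlier lower bounds restrict the operations of the algorithm. Eppstein~\cite{Epp} considers sequences of relaxations fixed in advance. He proves that they need length $\Omega(n^3)$ on complete graphs and $\Omega(mn/\log n)$ in general; see also~\cite{HK}. Atalig et al.~\cite{Atalig} extend the cubic bound to algorithms that adapt their relaxations through certain comparison queries. Kociumaka and Polak~\cite{KP} prove conditional optimality for a different problem, in which the number of arcs of the path is bounded.

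\subsection{Statement of Contribution}
All instances below satisfy~\eqref{cyc}, and all lower bounds are unconditional.
\begin{itemize}
\item The deterministic evaluation complexity of Problem~\eqref{prob} is $\Theta(mn)$ for all $n\le m\le n^2$. Randomization saves at most a factor $O(\log n/\log(2m/n))$. Against queue policies, these bounds hold already with integer values at most $n$ (Theorem~\ref{thm:main}).
\item Randomized algorithms need $\Omega(n^{1.03})$ evaluations on bounded-degree instances whose solutions are integers at most $\sqrt n$ (Theorem~\ref{thm:small}).
\item The latter bound persists for $(1+\delta)$-Lipschitz functions, for each fixed $\delta>0$. For $\delta=0$, $2m$ evaluations suffice (Proposition~\ref{prop:nonexp}).
\item For ordinary shortest paths, we remove the factor $\log n$ from the deterministic bound of~\cite{Epp} (Corollary~\ref{cor:epp}).
\end{itemize}

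\subsection{Notation}
An \emph{algorithm} is given $G$ and $U$. It may ask for $f_e(t)$ for any arc $e$ and real $t$; this is an \emph{evaluation}, or a \emph{query} $(e,t)$. All other computation is free. The algorithm \emph{succeeds} if it returns $x$ with $\|x-x^+\|_\infty<1/2$.

A \emph{queue policy} is an algorithm that starts from $x=U$, repeatedly selects an arc $e=(u,v)$ and sets $x_v:=\min\{x_v,f_e(x_u)\}$, and finally returns $x$. The selection may depend on the whole history. In a rooted forest, each node counts as its own ancestor and descendant.

\section{Characterization of Problem~\eqref{prob}}\label{sec:char}

The \emph{value} of a walk $P$ that starts at $u$ is $f_P(U_u)$. Walks with no arcs are allowed. The FIFO policy begins with all vertices in a queue. It repeatedly removes the first vertex, updates along its outgoing arcs, and appends each lowered vertex that is not already queued. The next proposition collects standard facts.

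\begin{prpstn}\label{prop:basic}
Assume~\eqref{cyc}. Then:

i) $x^+_v$ is the least value of a simple path that ends at $v$;

ii) some sequence of at most $n-1$ updates leads from $U$ to $x^+$;

iii) the FIFO policy finds $x^+$ with at most $mn$ evaluations.
\end{prpstn}

\begin{proof}
i) Deleting a closed subwalk does not increase the value, so the minimum over all walks to $v$ is attained by a simple path. The vector of these minima is feasible. By monotonicity, it bounds every feasible vector from above.

ii) For each $v$ with $x_v^+<U_v$, take an optimal path with fewest arcs and select its last arc $e=(u,v)$. If $s\ge x^+_u$ is the value of the rest of the path, then $x^+_v=f_e(s)=f_e(x^+_u)$. Suppose the selected arcs contain a cycle. If $s=x^+_u$ for all its arcs, the lengths of the chosen paths increase strictly around it, which is impossible. So $s>x_u^+$ for one arc, and the cycle maps $s$ to $x_u^+$, contradicting~\eqref{cyc}. Hence the selected arcs form a forest, which we process from its roots.

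iii) Each pass through the queue evaluates each arc at most once. After $i$ passes, $x_v$ is at most the value of every path to $v$ with at most $i$ arcs. Hence nothing changes in pass $n$.
\end{proof}

For nonexpansive functions a good order is easy to find, using potentials as in~\cite{Johnson}.

\begin{prpstn}\label{prop:nonexp}
If~\eqref{cyc} holds and every $f_e$ is $1$-Lipschitz, then $x^+$ can be found with $2m$ evaluations.
\end{prpstn}

\begin{proof}
Let $T=\max_vU_v$ and compute $c_e=f_e(T)-T$. Since $f_e(t)\le\max\{t,T\}+c_e$, condition~\eqref{cyc} for large $t$ shows that $c$ has no negative cycle. So we can compute $\pi$ with $\pi_v\le\pi_u+c_e$ on every arc. For $t\le T$ we have $f_e(t)\ge t+c_e$, and thus $f_e(t)-\pi_v\ge t-\pi_u$. Dijkstra's algorithm with keys $x_v-\pi_v$ therefore never lowers a vertex after extracting it, and it evaluates each arc once.
\end{proof}

Our hard instances are built on the integers. An \emph{integer instance} has $U\in\Int^V$ and nondecreasing functions $f_e:\Int\to\Int$. It is \emph{strict} if $f_P(t)>t$ for every $t\in\Int$ and every simple cycle $P$, started at any of its vertices.

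\begin{lmm}\label{lem:int}
Extend the functions of a strict integer instance by linear interpolation. Then $f_P(t)>t$ for every nonempty closed walk $P$ and every real $t$. Moreover, $x^+$ is integral, and a real query can be answered with two integer queries.
\end{lmm}

\begin{proof}
For a simple cycle, $f_P(t)\ge f_P(\lfloor t\rfloor)\ge\lfloor t\rfloor+1>t$. The claim for closed walks follows by deleting simple cycles. Integrality follows from Proposition~\ref{prop:basic}, and the last claim is clear.
\end{proof}

From now on we identify a strict integer instance with its extension. At the cost of a factor $2$, we assume that all queries are integral.

\section{Lower Bounds for Problem~\eqref{prob}}\label{sec:lower}

Our main result shows that the bound of Proposition~\ref{prop:basic}~iii) cannot be improved.

\begin{thrm}\label{thm:main}
There is a constant $c>0$ such that, for all large $n$ and all $n\le m\le n^2$, each of the following holds on some fixed graph with at most $n$ vertices and $m$ arcs.

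i) Every deterministic algorithm that makes at most $c\,mn$ evaluations fails on some strict integer instance.

ii) There is a distribution of strict integer instances on which every randomized algorithm that makes at most
\[
c\,mn\,\frac{\log(2m/n)}{\log n}
\]
evaluations succeeds with probability at most $\exp(-cn/\log n)$.

iii) In i) and ii), the functions are piecewise linear, with integer breakpoints of $O(mn)$ bits. For queue policies, both statements also hold with instances such that $0\le x^+_v\le U_v\le n$.
\end{thrm}

The hard instances consist of successive waves of updates. Each wave lowers a constant fraction of the variables and starts the next wave through arcs that the algorithm has to search for. The difficulty is that, by~\eqref{cyc}, no wave may lower a variable from which it descends.

\subsection{Instance associated to a genealogy}

\begin{dfntn}\label{def:gen}
A \emph{genealogy} on $G$ is a rooted forest whose nodes are distinct pairs $(v,j)\in V\times\{0,\dots,K\}$, where $j$ is the \emph{generation} of the node, such that:

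a) all roots are in generation $0$, and generation $K$ is nonempty;

b) if $(v,j')$ is a child of $(u,j)$, then $(u,v)\in E$ and $j'\in\{j,j+1\}$;

c) if $(v,i)$ and $(v,j)$ are nodes with $i<j$, then $(v,i)$ has no descendant in generation $j$.

\noindent An arc $(u,v)$ is a \emph{$j$-link} if $(v,j+1)$ is a child of $(u,j)$.
\end{dfntn}

Fix a genealogy and integers $t_0>t_1>\dots>t_K\ge0$. The nodes of generation $j$ have \emph{level} $t_j$. Set $U_v=t_0$ if $(v,0)$ is a root, and $U_v=t_0+1$ otherwise. For $e=(u,v)$, set $f_e(t)=t+1$ when $t<t_K$ or $t>t_0$. For $t_K\le t\le t_0$, set
\begin{equation}\label{def:f}
f_e(t)=\min\bigl(\{t_0+1\}\cup\{t_{j'}:\ (v,j')\text{ is a child of a node }(u,j)\text{ with }t\le t_j\}\bigr).
\end{equation}
These functions are nondecreasing, and they have the following property for $0\le j<K$.
\begin{itemize}
\item[(L)] If $t>t_{j+1}$ and $e$ is not a $j$-link, then $f_e(t)$ is determined by $t_0,\dots,t_j$ and by the part of the forest in generations $0,\dots,j$. Moreover, $f_e(t)\ge t_j$.
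\end{itemize}

\begin{prpstn}\label{prop:gen}
This instance is strict, and $\min_vx^+_v=t_K$.
\end{prpstn}

\begin{proof}
For a node $a$, let $\lambda(a)$ be the last generation that contains a descendant of $a$. By b) and c), any two nodes $(v,i)$ and $(v,j)$ with $i<j$ satisfy
\begin{equation}\label{lam}
\lambda(v,i)<j\le\lambda(v,j).
\end{equation}
Take a cycle $e_1,\dots,e_r$ and integers $s_0,\dots,s_r$ with $s_i=f_{e_i}(s_{i-1})$, and suppose $s_r\le s_0$. We have $f_e(t)\ge\min\{t+1,t_K\}$, and values above $t_0$ keep increasing. Hence all $s_i$ lie in $[t_K,t_0]$.

So the minimum in~\eqref{def:f} for $e_i$ is attained by a node $a_i$ of level at least $s_{i-1}$ and by a child $b_i$ of $a_i$ of level $s_i$. Put $a_{r+1}=a_1$. Nodes $b_i$ and $a_{i+1}$ have the same vertex, and the level of $a_{i+1}$ is at least that of $b_i$; for $i=r$ this uses $s_r\le s_0$. By~\eqref{lam},
\[
\lambda(a_{i+1})\le\lambda(b_i)\le\lambda(a_i),
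\]
and the first inequality is strict unless $a_{i+1}=b_i$. Going around the cycle, we get $a_{i+1}=b_i$ for all $i$. This is a directed cycle in a forest, a contradiction.

Following the forest from a root gives $x^+_v\le t_j$ for every node $(v,j)$. The constant vector $t_K$ is feasible, and the second claim follows.
\end{proof}

In the appendix we construct genealogies in which the links of each generation take $\Omega(m)$ queries to find. We also place the levels so that queries cannot look ahead to later generations.

\section{Lower Bounds with Small Data}\label{sec:small}

Against general algorithms, Theorem~\ref{thm:main} uses long numbers. The next theorem shows that a polynomial overhead remains when the numbers have logarithmic length.

\begin{thrm}\label{thm:small}
For arbitrarily large $n$ there is a graph with $n$ vertices and bounded degree that has the following property. Consider its strict integer instances with $17$-Lipschitz functions and $0\le x^+_v\le U_v\le\sqrt n$. A randomized algorithm that succeeds with probability at least $2/3$ on each of them makes $\Omega(n^{1.03})$ evaluations in the worst case.

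For each fixed $\delta>0$, the bound $\Omega(n^{1.03})$ also holds for real instances of bounded degree that satisfy~\eqref{cyc} and have $(1+\delta)$-Lipschitz functions.
\end{thrm}

The construction is a ring that must be traversed from an unknown starting point. Locating that point costs a constant fraction of an extra traversal. Each arc of the ring is then replaced by a ring of the same kind, so that the overheads multiply.

\subsection{Nested rings}

Set $b=16$, $\ell=64$ and $W=b+1$. A \emph{pattern} is a map $\beta:\Int\to\{0,1\}$. We define graphs $G_h$, each with an entry and an exit, and for each pattern we assign random functions to their arcs.

The graph $G_0$ is one arc, with function $z\mapsto z+\beta(z)$.

The graph $G_{h+1}$ has an entry, an exit and \emph{junctions} $w_i$, $i\in\Int_b$. \emph{Segment} $i$ leads from $w_i$ to $w_{i+1}$. It consists of $\ell$ copies of $G_h$ in series, followed by one arc with function $J$. The entry of the first copy is $w_i$, and the exit of each copy is the entry of the next.

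Write a value on this ring as $Wz+y$ with $0\le y\le b$, and call $z$ its \emph{block} and $y$ its \emph{height}. We set
\[
J(Wz+y)=\begin{cases}Wz+\max\{y-1,0\},& y<b,\\ W(z+1),& y=b.\end{cases}
\]
Each junction receives an arc from the entry, with function $z\mapsto Wz+b-1$. It also sends an arc to the exit, with function $t\mapsto\lceil t/W\rceil$.

It remains to give patterns to the copies. A \emph{cell} is a triple $(i,p,y)$ made of a segment, a position $p\in\{1,\dots,\ell\}$ and a height. Independently for each block $z$, draw $s\in\Int_b$ and $o\in\{1,\dots,\ell-b+1\}$ uniformly, and define
\begin{align*}
\textit{wall}&=\{(s-1,\ o+y,\ y):\ 0\le y<b\},\\
\textit{track}&=\{(s+i,\ p,\ b-1-i):\ 0\le i\le b-2,\ 1\le p\le\ell\}.
\end{align*}
Draw also a uniform cell of the track, called the \emph{mark}. The pattern of the copy at position $p$ of segment $i$ equals $1$ at $Wz+y$ in exactly two cases:
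\begin{itemize}
\item $(i,p,y)$ is in the wall of block $z$;
\item $(i,p,y)$ is the mark of block $z$ and $\beta(z)=1$.
\end{itemize}
The random choices inside the copies are independent of each other and of the choices above. All functions are nondecreasing and $17$-Lipschitz.

\begin{prpstn}\label{prop:ring}
For every pattern and all random choices, the functions on $G_h$ are strict. The minimum of $f_P(z)$ over the paths $P$ from the entry to the exit is $z+\beta(z)$.
\end{prpstn}

\begin{proof}
Both claims are clear for $G_0$. Assume them for $G_h$. By monotonicity, the best way to cross a copy adds the copy's pattern to the current value. Hence, from one junction to the next, the block never decreases, and within a block the height drops by at most $1$. Moreover, a value of block $z$ that enters the segment containing the wall of $z$ leaves it in a higher block, because the wall raises the height step by step to $b$.

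Let the entry have value $z$. The exit receives at least $z$, and leaving at the first junction gives $z+1$. The exit receives $z$ exactly when some junction is reached at height $0$ of block $z$. Since paths start at height $b-1$, this requires crossing $b-1$ consecutive segments that avoid the wall, without ever being raised. The only candidate follows the track, and it works exactly when $\beta(z)=0$.

A simple cycle either lies in one copy, where induction applies, or goes once around the ring. Suppose a cycle of the second kind has $f_P(t)\le t$. By monotonicity, the same inequality holds for some value when the cycle is started at a junction. The values at all junctions then lie in one block. This is impossible, since the cycle crosses the wall of that block.
\end{proof}

\subsection{Cost of testing a pattern}

In $G_h$, only the copies of $G_0$ have random functions. A query $(e,t)$ on such an arc \emph{belongs to} $z$ if $\lfloor t/W^h\rfloor=z$. The \emph{seed} of $z$ is empty in $G_0$. In $G_{h+1}$ it consists of $s$, $o$ and the mark of block $z$, together with the seeds of the cells. Here the seed of cell $(i,p,y)$ is the seed of $Wz+y$ in copy $(i,p)$. The answers to queries that belong to $z$ depend only on $\beta(z)$ and on the seed of $z$.

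We define the \emph{weak spot} of $z$ recursively. In $G_0$ it is the query $(e,z)$. In $G_{h+1}$, the weak spot of cell $(i,p,y)$ is that of $Wz+y$ in copy $(i,p)$, and the weak spot of $z$ is that of the mark. It depends only on the seed. By induction,
\begin{equation}\label{flip}
\text{changing $\beta(z)$ changes the answer to exactly one query, the weak spot of $z$.}
\end{equation}

The following proposition is proved in the appendix. Measuring cost against the probability of finding a planted difference is an idea related to sabotage complexity~\cite{BK}.

\begin{prpstn}\label{prop:cost}
In $G_h$, fix a pattern with $\beta(z)=0$ and fix all seeds except that of $z$. For every decision tree of finite depth,
\[
\Ex[\text{number of queries that belong to }z]\ \ge\ 1296^h\,\Pr[\text{the weak spot of $z$ is queried}].
\]
\end{prpstn}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
The graph $G_h$ has bounded degree, and its number of vertices satisfies $1024^h\le n=O(1024^h)$. Put $U_v=0$ at the entry and $U_v=W^h\le\sqrt n$ elsewhere. If the entry of a ring has value $z$, then the best values at its junctions and between its copies lie in block $z$. By induction, the best values of paths from the entry lie in $[0,W^h]$, so they form $x^+$. By Proposition~\ref{prop:ring}, the exit has value $\beta(0)$.

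Using the same seeds, compare the zero pattern with the pattern that equals $1$ only at $0$. By~\eqref{flip}, the two runs of an algorithm coincide unless it queries the weak spot of $0$. Since it succeeds on both with probability at least $2/3$, it makes this query with probability at least $1/3$ on the zero pattern. Proposition~\ref{prop:cost}, averaged over its coins, gives at least $1296^h/3$ integer queries. Finally, $\log1296/\log1024>1.03$.

For the last statement, choose $k$ with $\kappa=(1+\delta)^k\ge17$. Replace each arc $e$ by a path with function $f_e/\kappa$ on its first arc and $t\mapsto(1+\delta)t$ on $k$ further arcs. Give the new vertices upper bound $W^h$. The size grows by a constant factor, the old variables keep their values, and a new query is answered by at most one old query. A closed walk with $f_P(t)\le t$ could be restarted at an old vertex, contradicting Lemma~\ref{lem:int}. So~\eqref{cyc} holds.
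\end{proof}

\section{Convergence Speed Discussion}\label{sec:disc}

\subsection{Priority queue policies}
By Proposition~\ref{prop:basic} and Theorem~\ref{thm:main}, no deterministic policy improves on the worst case of FIFO by more than a constant factor under~\eqref{cyc}. This includes the node variation, node value and LIFO policies of~\cite{CLL}. It remains true if the method is supplemented by extrapolation, bisection or any other use of the functions. The statement concerns nonlinear constraints in the worst case. It makes no prediction for the random linear instances tested in~\cite{CLL}.

For orders fixed in advance, the same proof applies to additive weights.

\begin{crllr}\label{cor:epp}
For all large $n$ and $n\le m\le n^2$, there is a graph with a source, at most $n$ vertices and at most $m$ arcs, with the following property. Every fixed sequence of relaxations that computes the distances from the source for all nonnegative weights has length $\Omega(mn)$.
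\end{crllr}

\subsection{Remaining gaps}
Two questions are not settled here. For randomized algorithms with $m=O(n)$, the bounds differ by a factor $\log n$. For general algorithms on sparse instances with polynomially bounded integers, the complexity lies between $\Omega(n^{1.03})$ and $O(n^2)$, and we do not claim that either exponent is sharp.

\appendix
\section*{Appendix: Proofs of the Main Results}
\setcounter{section}{1}

\subsection{The underlying expander}

We use two published facts. First, there is a constant $C$ such that, for all large even $N$ and $3\le d\le N/2$, some simple $d$-regular graph $H$ on $N$ vertices has all nontrivial eigenvalues at most $C\sqrt d$ in absolute value~\cite{BFSU,TY}. Second, by the expander mixing lemma~\cite{AC}, the number $e(X,Y)$ of adjacent pairs in $X\times Y$ then satisfies
\begin{equation}\label{mix}
\bigl|e(X,Y)-d|X||Y|/N\bigr|\le C\sqrt{d\,|X||Y|}.
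\end{equation}

Let $d_0$ be a large integer constant, and set
\[
N=20\lfloor n/(80d_0)\rfloor,\qquad d=\min\{\lfloor m/(4N)\rfloor,\ N/2\}.
\]
Then $N=\Theta(n)$, $d=\Theta(m/n)$, $d\ge d_0$, $2N\le n$ and $4dN\le m$. For $d_0$ large we have $C\sqrt d\le d/40$, and~\eqref{mix} gives
\begin{equation}\label{many}
e(X,Y)\ge\mu:=dN/800\qquad\text{whenever }|X|,|Y|\ge N/20.
\end{equation}

\begin{lmm}\label{lem:core}
Let $D=\lceil2\log N/\log d\rceil$. For each set $R$ of at most $N/8$ vertices of $H$, there is a set $\Gamma(R)$ of at least $N/4$ vertices, disjoint from $R$, such that every ball of radius $D$ in $H[\Gamma(R)]$ has at least $N/8$ vertices.
\end{lmm}

\begin{proof}
The graph $H-R$ has at least $3dN/8$ edges. Repeatedly delete vertices of degree less than $d/4$, and let $\Gamma(R)$ be what is left. At least $dN/8$ edges survive, so $|\Gamma(R)|\ge N/4$.

Let $S\subseteq\Gamma(R)$ be nonempty, and let $T$ be its set of neighbors in $\Gamma(R)$. If $|T|\le N/8$, then~\eqref{mix} gives $d|S|/4\le d|S|/8+C\sqrt{d|S||T|}$. Hence $|T|\ge d|S|/(64C^2)\ge\sqrt d\,|S|$. A ball of radius $D$ with fewer than $N/8$ vertices would thus have at least $d^{D/2}\ge N$ vertices, which is absurd.
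\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} i)}

Let $G$ consist of both orientations of the edges of $H$. Put $K=p=N/10$ and $q=\lceil\mu\rceil-1$, so that $Kq=\Omega(mn)$. We describe an adversary that answers $Kq$ queries, in phases $j=0,\dots,K-1$ of $q$ queries each. If the algorithm stops earlier, we add arbitrary queries.

At the start of phase $j$, generations $0,\dots,j$ and levels $t_0,\dots,t_j$ are fixed. The adversary also holds an interval $I$ of integers below $t_j$, which will contain all later levels. Initially, generation $0$ consists of $p$ roots, $t_0=2^{K(q+1)+2}$ and $I=\{0,\dots,t_0-1\}$.

\emph{Answers.} On a query $(e,t)$ with $t\in I$, the adversary first replaces $I$ by the larger of the two parts of $I\setminus\{t\}$. Now $t\notin I$. If $t$ is below $I$, it answers $t+1$. If $t$ is above $I$, it gives the answer determined by (L). At the end of the phase it sets $t_{j+1}=\max I$ and removes this number from $I$.

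Each operation at most halves $|I|+1$, so $I$ always has at least two elements. All answers are correct, provided that no arc queried in phase $j$ becomes a $j$-link.

\emph{The next generation.} We maintain three properties:
\begin{itemize}
\item each generation is an ordered list of $p$ nodes;
\item the parents of generation $i+1$ are in generation $i$, and the parent map is nondecreasing with respect to the two orders;
\item the latest generation has at most $4p$ ancestors in total.
\end{itemize}
Split generation $j$ into its first and second halves. Since the parent maps preserve order, the two halves share at most one ancestor in each of the generations $0,\dots,j-1$. So one half, $X$, has at most $(4p+j)/2\le5p/2=N/4$ ancestors. Call a vertex \emph{free} if it occurs in none of these ancestors. There are at least $3N/4$ free vertices.

We claim that at least $p$ free vertices receive an arc from a vertex of $X$ that was not queried in this phase. Otherwise there is a set $Y$ of at least $3N/4-p\ge N/20$ vertices such that all arcs from $X$ to $Y$ were queried. As $|X|=N/20$, this takes at least $\mu>q$ queries by~\eqref{many}, a contradiction.

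Form generation $j+1$ from $p$ such vertices. Give each a parent in $X$ through an unqueried arc, and sort them by parent. The new generation has at most $5p/2+p\le4p$ ancestors. Condition c) of Definition~\ref{def:gen} holds because its vertices are free.

\emph{Conclusion.} At the end of the last phase, every element of $I$ is a choice of $t_K$ that is consistent with all the answers. By Proposition~\ref{prop:gen}, two such choices give strict instances with different integer values of $\min_vx^+_v$. The algorithm fails on one of them. \qed

\subsection{Proof of Theorem~\ref{thm:main} ii)}

Let $G$ have two copies $V_0,V_1$ of the vertex set of $H$. Whenever $u$ and $v$ are adjacent in $H$, it has an arc from each copy of $u$ to each copy of $v$. Thus $G$ has $2N$ vertices and $4dN$ arcs. Put $K=\lfloor N/(8(D+1))\rfloor$ and $q=\lfloor\mu/4\rfloor$. Then $K=\Omega(n/\log n)$ and
\[
Kq=\Omega\bigl(mn\log(2m/n)/\log n\bigr).
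\]
As in the sparse construction of~\cite{Epp}, randomly chosen arcs will be joined by short disjoint paths.

\emph{The genealogy.} Generation $j$ is a tree in $V_{j\bmod2}$, of depth at most $D$ and with at least $N/8$ nodes. There is exactly one $j$-link $e_j$. Let $P_j$ be the tree path from the top of generation $j$ to the tail of $e_j$. Generation $0$ is a breadth-first tree of a ball of radius $D$ in $\Gamma(\varnothing)$.

Given generations $0,\dots,j$, let $R$ be the set of vertices of $P_0,\dots,P_{j-1}$ that lie in $V_{(j+1)\bmod2}$. Then $|R|\le K(D+1)\le N/8$. Draw $e_j$ uniformly among the arcs from the vertices of generation $j$ to the set $\Gamma(R)$ in $V_{(j+1)\bmod2}$. By~\eqref{many}, there are at least $\mu$ choices. Generation $j+1$ is a breadth-first tree of the ball of radius $D$ in $\Gamma(R)$ around the head of $e_j$. All ties are broken by a fixed rule.

The earlier nodes with descendants in generation $j+1$ are those of $P_0,\dots,P_j$. Their vertices lie in $R$ or in the other copy, so condition c) holds.

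\emph{The levels.} Let $B=2^{q+2}+1$ and $I_0=\{0,\dots,B^K-1\}$. Split $I_j$ into $B$ equal intervals, and draw $I_{j+1}$ uniformly among the lowest $B-1$, independently of the genealogy. Set $t_j=\max I_j$. Note that $t_K\in I_j$ for all $j$.

\emph{Phases.} Fix the coins of the algorithm. In phase $j<K$, a query $(e,t)$ is \emph{critical} if $e=e_j$ or $t\in I_{j+1}$. The first critical query ends the phase. It is passed on, still unanswered, as the first query of phase $j+1$. A phase is \emph{short} if one of its first $q$ queries is critical.

Let $\mathcal H_j=(I_0,\dots,I_j,e_0,\dots,e_{j-1})$, and consider a noncritical query of phase $j$. If $t$ is below $I_{j+1}$, the answer is $t+1$. If $t$ is above $I_{j+1}$, the answer is determined by $\mathcal H_j$, by (L). It follows by induction that $\mathcal H_j$ determines the run up to the start of phase $j$.

Condition on $\mathcal H_j$. Up to the first critical query, the first $q$ queries of phase $j$ follow a fixed binary tree with fewer than $2^q$ nodes. This tree branches on whether $t$ is below or above $I_{j+1}$. The probability that one of its arguments lies in $I_{j+1}$ is at most $2^q/(B-1)=1/4$. If none does, $I_{j+1}$ alone determines a branch with at most $q$ queries. Since $e_j$ is independent of $I_{j+1}$, this branch queries $e_j$ with probability at most $q/\mu\le1/4$.

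So phase $j$ is short with conditional probability at most $1/2$. By the Azuma--Hoeffding inequality, the probability that at least $3K/4$ phases are short is at most $\exp(-K/8)$.

\emph{Conclusion.} Suppose the algorithm makes at most $Kq/4$ queries. Append one more query, whose argument is the integer nearest to the smallest coordinate of the output. If the algorithm succeeds, this argument is $t_K$ by Proposition~\ref{prop:gen}. The query is then critical in every phase, so all $K$ phases end. A phase that ends without being short contains at least $q$ noncritical queries. Hence at least $3K/4$ phases are short, and the success probability is at most $\exp(-K/8)$. \qed

\subsection{Proof of Theorem~\ref{thm:main} iii)}

In both constructions, $\log t_0=O(Kq)=O(mn)$.

For a queue policy, use the same genealogies with $t_j=K-j$, and drop the intervals. In the randomized case, call a query critical only if $e=e_j$. By (L) and induction, all variables are at least $t_j$ throughout phase $j$. Thus every query of that phase has $t>t_{j+1}$, and the arguments above apply without any branching on $t$. Success requires some variable to reach $t_K$, which cannot happen until all $K$ phases have ended. \qed

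\subsection{Proof of Proposition~\ref{prop:cost}}

The case $h=0$ is clear. Assume the claim for $G_h$ and consider block $z$ of $G_{h+1}$. There are $16\cdot49=784$ pairs $(s,o)$, and a track has $15\cdot64=960$ cells. A given cell lies in the wall for at most one pair $(s,o)$, and in the track for at most one value of $s$.

Say that a cell is \emph{opened} when its weak spot is queried. Let $Z$ be the number of opened cells outside the wall, and let $Y\le Z$ be the number of opened cells in the track. Since $\beta(z)=0$, the choice of the mark has no effect on any answer. Therefore
\begin{equation}\label{eq:Y}
\Pr[\text{the weak spot of $z$ is queried}]=\Ex[Y]/960.
\end{equation}

Fix $(s,o)$, a cell outside the wall, and the seeds of all other cells. The pattern at this cell is $0$, and the decision tree reduces to one that queries only the corresponding copy of $G_h$. Apply the induction hypothesis, average over the other seeds, sum over the cells, and average over $(s,o)$. This gives
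\begin{equation}\label{eq:Z}
\Ex[\text{number of queries that belong to }z]\ge1296^h\,\Ex[Z].
\end{equation}
Since $1.35\cdot960=1296$, by~\eqref{eq:Y} and~\eqref{eq:Z} it suffices to prove that $\Ex[Z-Y]\ge0.35\,\Ex[Y]$.

For this, fix the seeds of all cells, so that $(s,o)$ remains uniform. Run the decision tree on the \emph{reference} functions, obtained by omitting the wall of block $z$. Let $c_1,\dots,c_r$ be the distinct cells that it opens, in order, and let $T=\min\{r,720\}$. By~\eqref{flip}, the true functions differ from the reference ones only at the weak spots of the wall cells. So the true run follows the reference run until it opens a wall cell.

If none of $c_1,\dots,c_i$ is in the wall and $c_i$ is not in the track, then $c_i$ contributes to $Z-Y$. Hence
\[
\Ex[Z-Y]\ge\sum_{i=1}^T\Bigl(1-\frac{i}{784}-\frac1{16}\Bigr)\ge T\Bigl(1-\frac{721}{1568}-\frac1{16}\Bigr)\ge0.47\,T.
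\]
If $r\ge720$, then $Y\le960=4T/3$. If $r<720$, the two runs differ with probability at most $T/784$, and so
\[
\Ex[Y]\le\frac T{16}+960\cdot\frac T{784}\le\frac{4T}3.
\]
In both cases, $\Ex[Z-Y]\ge0.47\cdot\frac34\,\Ex[Y]\ge0.35\,\Ex[Y]$. \qed

\subsection{Proof of Corollary~\ref{cor:epp}}

Add to the graph of Theorem~\ref{thm:main}~i) a source with an arc to every vertex. Take a sequence of at most $Kq$ relaxations and cut it into groups $0,\dots,K-1$ of at most $q$ each. Build the genealogy of that proof, treating group $j$ as the queries of phase $j$.

Follow the forest from a root to a node of generation $K$. By condition c), this gives a simple path $e_0,\dots,e_{K-1}$. By construction, $e_j$ does not occur in group $j$. By induction on $j$, any occurrence of the path as a subsequence must place $e_j$ after group $j$. For $j=K-1$ this is impossible.

Give weight $0$ to this path and to the arc from the source to its first vertex, and weight $1$ to all other arcs. The last vertex of the path has distance $0$, but its computed value stays positive. \qed

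\begin{thebibliography}{99}
\bibitem{AC} N.~Alon and F.~R.~K. Chung. Explicit construction of linear sized tolerant networks. \emph{Discrete Math.}, 72, 1988.
\bibitem{Atalig} S.~Atalig, A.~Hickerson, A.~Srivastav, T.~Zheng, and M.~Chrobak. Lower bounds for adaptive relaxation-based algorithms for single-source shortest paths. arXiv:2411.06546, 2024.
\bibitem{BK} S.~Ben-David and R.~Kothari. Randomized query complexity of sabotaged and composed functions. \emph{Theory of Computing}, 14, 2018.
\bibitem{BNW} A.~Bernstein, D.~Nanongkai, and C.~Wulff-Nilsen. Negative-weight single-source shortest paths in near-linear time. In \emph{FOCS}, 2022.
\bibitem{BFSU} A.~Z. Broder, A.~M. Frieze, S.~Suen, and E.~Upfal. Optimal construction of edge-disjoint paths in random graphs. \emph{SIAM J. Comput.}, 28, 1999.
\bibitem{CLL} L.~Consolini, M.~Laurini, and M.~Locatelli. Graph-based algorithms for the efficient solution of a class of optimization problems. arXiv:1809.01970, 2018.
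\bibitem{CLMP} L.~Consolini, M.~Locatelli, A.~Minari, and A.~Piazzi. An optimal complexity algorithm for minimum-time velocity planning. \emph{Systems Control Lett.}, 103, 2017.
\bibitem{Epp} D.~Eppstein. Lower bounds for non-adaptive shortest path relaxation. arXiv:2305.09230, 2023.
\bibitem{Fineman} J.~T. Fineman. Single-source shortest paths with negative real weights in $\tilde O(mn^{8/9})$ time. In \emph{STOC}, 2024.
\bibitem{HLLZ} I.~M. Hair, G.~Z. Li, J.~Li, and J.~Zhang. Bellman--Ford in almost-linear time. arXiv:2607.19346, 2026.
\bibitem{HK} J.~Hu and L.~Kozma. Non-adaptive Bellman--Ford: Yen's improvement is optimal. arXiv:2402.10343, 2024.
\bibitem{Johnson} D.~B. Johnson. Efficient algorithms for shortest paths in sparse networks. \emph{J. ACM}, 24, 1977.
\bibitem{Knuth} D.~E. Knuth. A generalization of Dijkstra's algorithm. \emph{Inform. Process. Lett.}, 6, 1977.
\bibitem{KP} T.~Kociumaka and A.~Polak. Bellman--Ford is optimal for shortest hop-bounded paths. arXiv:2211.07325, 2022.
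\bibitem{Li} J.~Li. Deterministic padded decompositions and negative-weight shortest paths. arXiv:2511.07859, 2025.
\bibitem{TY} K.~Tikhomirov and P.~Youssef. The spectral gap of dense random regular graphs. \emph{Ann. Probab.}, 47, 2019.
\end{thebibliography}

\end{document}
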